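# Tight Bounds for ε-Sparse Likelihood Maximization over Mixture Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Phan and Idé sparsify a $K$-component mixture by penalizing each weight above a threshold $\epsilon$, and they solve the resulting weight update exactly in quadratic time. That update optimizes a separable surrogate of the likelihood. We determine the cost of extending its global guarantee to the penalized likelihood itself, with the components held fixed. Let $m=\min\{K,\lceil1/\epsilon\rceil-1\}$. We give a deterministic algorithm that reaches additive error $\eta$ with at most $2^m$ convex programs, each solved in time polynomial in the input length and $\ln(1/\eta)$. It rests on a sharp geometric bound: in any dimension, a convex set of probability vectors has at most $\binom ms$ minimal $\epsilon$-supports of size $s$.

We also prove two matching lower bounds. A randomized method that sees a weighted sample only through likelihood values and E-steps needs $\Omega(2^m/m^{5/2})$ of them to reach error $2^{-O(m\ln m)}$. Under the Strong Exponential Time Hypothesis, for any $\delta>0$, no algorithm runs in time $2^{(1-\delta)m}$ times a polynomial in the input length, the sample size and $1/\eta$. Both bounds hold for likelihood matrices of unit-covariance Gaussians in $\mathbb R^K$.

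## 1 Introduction

A common way to choose the order of a mixture model is to start with many components and drive most of their weights toward zero [3]. Phan and Idé [13] turned this practice into an explicit optimization problem. They penalize the number of weights exceeding a small threshold $\epsilon$, a notion they call $\epsilon$-sparsity. Their main theorem finds a global optimum of the weight update in $O(K^2)$ time. The same device was later used for Hawkes processes [8], and efficient algorithms are known for other separable $\ell_0$ problems on the simplex [10, 12].

The theorem concerns one step of an iteration, in which the responsibilities are frozen. The natural next goal is to optimize the weights and responsibilities together, that is, to maximize the penalized likelihood for given components. Exhaustive search does this with $2^K$ convex programs. Experience with neighboring problems suggests that little can be saved. Sparse regression has fine-grained conditional lower bounds [7], and deleting the fewest constraints from an infeasible linear system is W[1]-hard [5]. Methods that search over a few violated constraints have costs that depend on the dimension [11].

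We show that the threshold changes this picture, and we determine by how much. Put $m=\min\{K,\lceil1/\epsilon\rceil-1\}$. Since at most $m$ weights can exceed $\epsilon$, exhaustive search can be reduced to $K^{O(m)}$ programs. We show that $2^m$ programs suffice, however large $K$ is (Theorem 4.1). This is not a matter of finding $m$ good candidates and trying their subsets, because exponentially many components can occur in minimal solutions (Theorem 3.1). Instead, we build an adaptive search tree of depth $m$ by accumulating Lagrange multipliers, in the manner of the primal-dual covering method of Bar-Yehuda and Even [2].

We then show that the base 2 is optimal, whether $K$ is smaller or larger than $1/\epsilon$. Theorem 5.1 is an unconditional bound on the number of E-steps, for weighted samples and high accuracy. It applies to the iteration of [13] with fixed components, under any scheme of restarts, annealing or acceleration. Theorem 5.2 bounds the running time of arbitrary algorithms under the Strong Exponential Time Hypothesis (SETH) [9]. We know of no earlier upper bound for this problem whose exponential part is independent of $K$, and of no earlier tight lower bound.

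## 2 Background: ε-sparse mixture weights

Let $\Delta$ be the probability simplex in $\mathbb R^K$, and write $[K]=\{1,\dots,K\}$. The data consist of a nonnegative matrix $L$ with no zero row and sample weights $c_i\ge1$. The entry $L_{ik}$ is the density of component $k$ at the $i$-th point. Integer weights represent repeated observations. With $N=\sum_ic_i$, the average log-likelihood is the concave function

$$\ell(\pi)=\frac1N\sum_ic_i\ln(L\pi)_i .\tag{2.1}$$

Rescaling a row of $L$ only adds a constant to $\ell$. Throughout, $0<\epsilon<1$.

DEFINITION 1. *The $\epsilon$-support of $\pi\in\Delta$ is $H(\pi)=\{k:\pi_k>\epsilon\}$. A minimal $\epsilon$-support of $C\subseteq\Delta$ is an inclusion-minimal member of $\{H(\pi):\pi\in C\}$.*

For $\tau>0$, we study

$$\max_{\pi\in\Delta}\ \Phi(\pi),\qquad \Phi(\pi)=\ell(\pi)-\tau|H(\pi)|.\tag{2.2}$$

A point is *$\eta$-optimal* if its value is within $\eta$ of the maximum.

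An E-step at $\pi'$ computes the average responsibilities $a_k=\pi'_k\,\partial_k\ell(\pi')$. They are nonnegative and sum to one, so

$$\nabla\ell(\pi')\cdot\pi'=1,\qquad 0\le\partial_k\ell(\pi')\le1/\pi'_k.\tag{2.3}$$

Jensen's inequality gives $\ell(\pi)\ge\ell(\pi')+\sum_ka_k\ln(\pi_k/\pi'_k)$. The update of [13] maximizes $\sum_ka_k\ln\pi_k-\tau|H(\pi)|$, so it is a minorize-maximize step for (2.2). In the variational setting of [13], take $L_{ik}=\exp\langle\ln p(x^{(i)}\mid\theta_k)\rangle$. Then $N\ell$ is, up to a constant, the variational bound maximized over the assignment distribution.

A *query* at $\pi$ returns $\ell(\pi)$ and $\nabla\ell(\pi)$ exactly. In particular, it provides an E-step. We will use the following properties of $m=\min\{K,\lceil1/\epsilon\rceil-1\}$:

$$m\epsilon<1,\qquad |H(\pi)|\le m,\qquad m<K\ \Rightarrow\ (m+1)\epsilon\ge1.\tag{2.4}$$

## 3 Minimal ε-supports of a convex set

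Suppose that every $S\subseteq[K]$ is assigned a vector $\mu^S\ge0$ that vanishes on $S$. We say that $S$ *covers* $\pi\in\Delta$ if

$$S\subseteq H(\pi)\quad\text{and}\quad\mu^S\cdot(\pi-\epsilon\mathbf 1)\le0.\tag{3.5}$$

In our applications, $\mu^S$ is a multiplier for the constraints $\pi_k\le\epsilon$, $k\notin S$. Algorithm 1 lists a small family of sets that covers every point with at most $s$ weights above $\epsilon$. It keeps a set $S$ of indices guessed to be above the threshold, a set $Z$ of indices guessed not to be, and a vector $w$ of accumulated multipliers.

**Algorithm 1** `Branch`$(S,Z,w)$, with budget $s\le m$ and first call `Branch`$(\emptyset,\emptyset,0)$

1. Add $S$ to the list.
2. Let $\nu$ be $\mu^S$ with its coordinates in $Z$ set to zero.
3. **If** $|S|+|Z|=m$ or $\nu=0$, **return**.
4. Let $t=\min\{(1-w_j)/\nu_j:\nu_j>0\}$, and let $k$ attain the minimum. Set $w\leftarrow w+t\nu$.
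5. **If** $|S|<s$, call `Branch`$(S\cup\{k\},Z,w)$.
6. Call `Branch`$(S,Z\cup\{k\},w)$.

LEMMA 3.1. *For any assignment $S\mapsto\mu^S$, the following hold.*

(i) *The list contains at most $\binom mj$ distinct sets of size $j$. There are at most $(m+1)\sum_{j\le s}\binom mj$ calls.*

(ii) *Every $\pi\in\Delta$ with $|H(\pi)|\le s$ is covered by a listed set.*

*Proof.* (i) Encode a call by a binary string of length at most $m$, writing 1 for line 5 and 0 for line 6. The number of ones is $|S|$. Appending zeros does not change $S$, so $S$ is determined by the string padded with zeros to length $m$. Both bounds follow.

(ii) The vector $\nu$ vanishes on $S\cup Z$. By the choice of $t$, every call therefore has $w\in[0,1]^K$ and $w_k=1$ for all $k\in S\cup Z$.

Follow the path that takes line 5 when $k\in H(\pi)$ and line 6 otherwise. Along it, $S\subseteq H(\pi)$ and $Z\cap H(\pi)=\emptyset$. The budget never blocks this path. Suppose that no set on the path covers $\pi$. Since $\pi_k\le\epsilon$ on $Z$, every call on the path satisfies

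$$\nu\cdot(\pi-\epsilon\mathbf 1)\ge\mu^S\cdot(\pi-\epsilon\mathbf 1)>0.\tag{3.6}$$

Hence $\nu\ne0$ throughout, and the path reaches a call with $|S|+|Z|=m$. As $\nu\neq0$ at that call too, $m<K$.

Apply line 4 once more. The resulting $w\in[0,1]^K$ has at least $m+1$ coordinates equal to one. It is a nonnegative combination of the vectors $\nu$ on the path, and the first coefficient is positive. By (3.6),

$$1\ge w\cdot\pi>\epsilon\sum_kw_k\ge(m+1)\epsilon,$$

which contradicts (2.4). □

Without a threshold, a convex set can have $\binom Ks$ minimal supports of size $s$. The next theorem shows that the threshold replaces $K$ by $m$.

THEOREM 3.1. *The following hold for every $K$ and $\epsilon$.*

(i) *A convex set $C\subseteq\Delta$ has at most $\binom ms$ minimal $\epsilon$-supports of size $s$.*

(ii) *For each $1\le s\le m$, some convex set attains this bound.*

(iii) *Let $m\ge3$ and $K\ge K_0:=m-1+\binom{m-1}{\lfloor(m-1)/2\rfloor}$. There is a convex set whose minimal $\epsilon$-supports together contain $K_0=\Theta(2^m/\sqrt m)$ indices.*

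*Proof.* (i) Choose one point for each minimal support and replace $C$ by the convex hull of these points. The chosen supports remain minimal, so we may assume that $C$ is compact and nonempty.

If some $\pi'\in C$ has $H(\pi')\subseteq S$, put $\mu^S=0$. Otherwise $C$ is disjoint from the closed convex set $\{x\in\mathbb R^K:x_k\le\epsilon\text{ for }k\notin S\}$. A strictly separating functional is bounded above on the latter set, so it is nonnegative and vanishes on $S$. Call it $\mu^S$. It satisfies $\mu^S\cdot(\pi-\epsilon\mathbf 1)>0$ for all $\pi\in C$.

Run Algorithm 1 with budget $m$. Let $\pi\in C$ have minimal support, and let the listed set $S$ cover it. By (3.5), $S$ belongs to the first case, so $H(\pi')\subseteq S\subseteq H(\pi)$ for some $\pi'\in C$. Minimality gives $S=H(\pi)$. Now apply Lemma 3.1(i).

(ii) For each $s$-subset $S$ of $[m]$, take the point $\epsilon\mathbf 1_{[m]}+\frac{1-m\epsilon}{s}\mathbf 1_S$. Its $\epsilon$-support is $S$. The $\epsilon$-support of a convex combination is the union of the sets that receive positive weight. Thus all $\binom ms$ sets are minimal for the convex hull.

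(iii) We imitate Wegener's monotone address function [14]. Give each $\lfloor(m-1)/2\rfloor$-subset $B$ of $[m-1]$ its own index $k_B\ge m$. Define $\pi^B$ by putting weight $\epsilon$ on each index of $[m-1]\cup\{k_B\}$ and spreading the remaining mass $1-m\epsilon$ evenly over $B\cup\{k_B\}$. Then $H(\pi^B)=B\cup\{k_B\}$, and these sets are pairwise incomparable.

If a convex combination gives positive weight to two different points $\pi^B$ and $\pi^{B'}$, its $\epsilon$-support contains $B\cup B'$. It is therefore contained in none of the sets $H(\pi^{B''})$. Hence each $H(\pi^B)$ is minimal for the convex hull. □

## 4 An algorithm for the likelihood problem

Let $\Delta_S=\{\pi\in\Delta:H(\pi)\subseteq S\}$. This polytope is empty only when $S=\emptyset$ and $K\epsilon<1$. We first obtain suitable multipliers from an approximate maximizer of $\ell$ on $\Delta_S$.

LEMMA 4.1. *Let $\Delta_S\neq\emptyset$ and $0<\eta\le1$. For rational data, one can compute $\hat\pi^S\in\Delta_S$ and $\mu^S\ge0$, vanishing on $S$, such that*

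$$\ell(\pi)\le\ell(\hat\pi^S)+\eta+\mu^S\cdot(\pi-\epsilon\mathbf 1)\quad\text{for all }\pi\in\Delta.\tag{4.7}$$

*The time is polynomial in the input length and $\ln(1/\eta)$. For arbitrary real data, a number of queries polynomial in $K$, $\ln(N/\eta)$ and the bit length of $\epsilon$ suffices.*

*Proof.* Put $\gamma=\eta^2/(8N)$. The polytope $\Delta_S$ contains a point $u$ with all coordinates at least $\min\{\epsilon,1/K\}$. If $K\epsilon\ge1$, take the uniform vector. Otherwise put $\epsilon$ on all indices except one in $S$.

With $\theta=\gamma/4$, the function $\pi\mapsto\ell((1-\theta)\pi+\theta u)$ is concave and at least $\ell(\pi)-\gamma/2$. By (2.3), its partial derivatives are bounded by $\max\{K,1/\epsilon\}/\theta$. The ellipsoid method [6] maximizes it over $\Delta_S$ to error $\gamma/2$ within the stated bounds. This yields a positive rational point $\hat\pi^S\in\Delta_S$ whose likelihood is within $\gamma$ of the maximum on $\Delta_S$.

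Let $\pi^\circ$ be an exact maximizer on $\Delta_S$, and put $\rho_i=(L\hat\pi^S)_i/(L\pi^\circ)_i$. First-order optimality and (2.3) give $\nabla\ell(\pi^\circ)\cdot\pi\le1$ on $\Delta_S$. Taking $\pi=\hat\pi^S$ shows that $\sum_ic_i(\rho_i-1)\le0$. Therefore

$$\sum_ic_i(\rho_i-1-\ln\rho_i)\le N\gamma=\eta^2/8.$$

Every term is nonnegative, $c_i\ge1$, and $\rho-1-\ln\rho\ge(1-\rho)^2/2$ for $0<\rho\le1$. Hence $\rho_i\ge1-\eta/2$ for all $i$. It follows that $g=\nabla\ell(\hat\pi^S)$ satisfies $g\le\nabla\ell(\pi^\circ)/(1-\eta/2)$ coordinatewise, and so $\max_{\pi\in\Delta_S}g\cdot\pi\le1+\eta$.

Solving the dual of this linear program gives $\lambda\in\mathbb R$ and $\mu^S\ge0$, vanishing on $S$, with

$$g\le\lambda\mathbf 1+\mu^S,\qquad\lambda+\epsilon\sum_k\mu^S_k\le1+\eta.$$

For any $\pi\in\Delta$, concavity and (2.3) give $\ell(\pi)-\ell(\hat\pi^S)\le g\cdot\pi-1\le\lambda+\mu^S\cdot\pi-1$. This implies (4.7). □

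THEOREM 4.1. *Let $s\le m$ and $0<\eta\le1$. Using at most $\sum_{j\le s}\binom mj$ applications of Lemma 4.1, one can deterministically compute a list of points of $\Delta$ with the following property. For every $\pi\in\Delta$ with $|H(\pi)|\le s$, some listed point $\hat\pi$ satisfies*

$$H(\hat\pi)\subseteq H(\pi),\qquad\ell(\hat\pi)\ge\ell(\pi)-\eta.$$

*For $s=m$, the same list contains an $\eta$-optimal solution of (2.2) for every $\tau>0$. For rational data, (2.2) is thus solvable to error $\eta$ in time $2^m$ times a polynomial in the input length and $\ln(1/\eta)$.*

*Proof.* Run Algorithm 1. When a set $S$ first occurs, compute $\hat\pi^S$ and $\mu^S$ by Lemma 4.1 and list $\hat\pi^S$. If $\Delta_S$ is empty, take $\mu^S=\mathbf 1$ instead. In that case $\mu^S\cdot(\pi-\epsilon\mathbf 1)=1-K\epsilon>0$, so $S$ covers no point.

By Lemma 3.1, some set $S$ of the run covers the given $\pi$. Then $H(\hat\pi^S)\subseteq S\subseteq H(\pi)$, and (4.7) gives $\ell(\hat\pi^S)\ge\ell(\pi)-\eta$. For $s=m$, apply this to a maximizer of (2.2).

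It remains to bound the bit lengths. Scale each $\mu^S$ to an integer vector, which does not affect (3.5). Each update then multiplies a common denominator of $w$ by $\nu_k$. There are at most $m$ updates on a path, so all numbers have polynomial length. To output one $\eta$-optimal point, build the list with error $\eta/2$ and compare the values of $\Phi$ to error $\eta/4$. □

## 5 Lower bounds

**5.1 Hard instances.** We encode a polynomial on the $s$-subsets of a ground set into a likelihood. Fix $K$ and $\epsilon$ with $m\ge3$, put $r=m-1$, and let $1\le d\le s\le r$. Given coefficients $b_E\in[-1,1]$, indexed by the $d$-subsets $E$ of $[r]$, define

$$P(S)=\sum_{E\subseteq S}b_E .$$

LEMMA 5.1. *There are a positive matrix $L$ and numbers $\tau,\eta,N>0$, all independent of $b$, and sample weights $c_F\ge1$ of total $N$, such that:*

(i) *The weights are affine functions of $b$ and are integers when $b$ is integral. Moreover $N,1/\eta\le m^{O(d)}$, and the columns of $L$ with index above $r$ are identical.*

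(ii) *If $\pi$ is $\eta$-optimal for (2.2), then $S=H(\pi)$ is an $s$-subset of $[r]$, and $P(S)$ is within $1/8$ of the maximum of $P$ over such subsets.*

(iii) *Up to row scaling, $L$ is the likelihood matrix of the Gaussians $\mathcal N(e_k,I)$, $k\in[K]$, at points of $\mathbb R^K$.*

*For fixed $d$, rational $\epsilon$ and integral $b$, the instance is computable in time polynomial in $K$ and the bit length of $\epsilon$.*

*Proof.* Put $R=r+2$ and $\kappa=1-r\epsilon$. By (2.4), $1/R\le\kappa\le1$. For $\pi\in\Delta$, define $z\in\mathbb R^r$ by $z_k=\pi_k-\epsilon$, and write $z(F)=\sum_{k\in F}z_k$.

The matrix has one row for each $F\subseteq[r]$ with $|F|\le d$, including the empty set:

$$L_{Fk}=1-\epsilon|F|+\mathbf 1[k\in F],\qquad(L\pi)_F=1+z(F)\in[1/R,\,2].\tag{5.8}$$

Let $T\le R^d$ be the number of rows. At the point $x=(\ln L_{Fk})_{k\in[K]}$, the density of $\mathcal N(e_k,I)$ is $e^{x_k}=L_{Fk}$ times a factor independent of $k$. This proves (iii).

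For nonempty $J\subseteq[r]$, let $\pi^J\in\Delta$ be the point whose $z$-vector is $z^J=(\kappa/|J|)\mathbf 1_J$. It has no weight outside $[r]$, and $H(\pi^J)=J$.

*Step 1: forcing the solution close to some $\pi^S$ with $|S|=s$.* Define

$$G(\pi)=\sum_{k\le r}\ln(1+z_k),\qquad v(x)=x\ln(1+\kappa/x),\quad v(0)=0.$$

Let $J=H(\pi)\cap[r]$ and $j=|J|$. If $j=0$, then $G(\pi)\le v(0)$. If $j\ge1$, the gradient of $G$ at $z^J$ equals $\alpha=(1+\kappa/j)^{-1}$ on $J$ and $1$ on $[r]\setminus J$. Its inner product with $z-z^J$ is

$$\alpha\big(z([r])-\kappa\big)+(1-\alpha)\,z([r]\setminus J)\le0.$$

The Hessian of $G$ in $z$ is at most $-\frac14I$. Hence

$$G(\pi)\le v(j)-\tfrac18\|z-z^J\|_2^2.\tag{5.9}$$

Put $\omega=R^{-5}$. On $(0,r+1]$ we have $v'>0$ and $v''(x)=-\kappa^2/(x(x+\kappa)^2)\le-\omega$. In particular $v'(s)>\omega$. Choose a rational $\sigma$ of $O(\ln R)$ bits with $|\sigma-v'(s)|\le\omega/4$, so that $\sigma\ge3\omega/4$. Set

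$$\Psi(\pi)=G(\pi)-\sigma|H(\pi)|,\qquad\Psi^*=v(s)-\sigma s.$$

For an integer $j\ne s$ in $[0,r]$,

$$v(j)-\sigma j\le\Psi^*+\tfrac\omega4|j-s|-\tfrac\omega2(j-s)^2\le\Psi^*-\tfrac\omega4.$$

An element of $H(\pi)$ outside $[r]$ costs a further $\sigma$. Together with (5.9), this shows that $\Psi\le\Psi^*$, with equality at every $\pi^S$ with $|S|=s$. It also shows that, for $0\le\beta<\omega/4$,

$$\Psi(\pi)\ge\Psi^*-\beta\ \Longrightarrow\ S=H(\pi)\subseteq[r],\quad|S|=s,\quad\|z-z^S\|_2\le\sqrt{8\beta}.\tag{5.10}$$

*Step 2: representing a monomial.* For $|E|=d$, use $\ln(1+y)=\int_0^\infty e^{-t}(1-e^{-ty})\,dt/t$ to write

$$h_E(\pi):=\sum_{F\subseteq E}(-1)^{|F|+1}\ln(1+z(F))=\int_0^\infty e^{-t}\prod_{k\in E}(1-e^{-tz_k})\,\frac{dt}t.$$

For $|S|=s$, this gives $h_E(\pi^S)=q\,\mathbf 1[E\subseteq S]$, where $q$ is independent of $E$ and $S$. Restricting the integral to $[1,2]$ yields

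$$q\ge\frac{e^{-2}}2\Big(\frac{\kappa}{2s}\Big)^d\ge q_0:=\frac1{15\,(2R^2)^d}.$$

*Step 3: combining the terms.* Let $\Lambda=R^{2d+2}$ and $A=2^{12}\Lambda^3/q_0^2$, which is an integer. Define

$$c_F=A\,\mathbf 1[|F|=1]+T+(-1)^{|F|+1}\sum_{E\supseteq F}b_E.\tag{5.11}$$

The last sum has absolute value at most $T-1$, so $c_F\ge1$. The alternating terms cancel when summed over $F$, so $N=rA+T^2$. Put $\tau=A\sigma/N$ and $\eta=q_0/(16N)$. Part (i) and the claim about computability follow.

By (5.8) and (5.11),

$$N\Phi=A\Psi+U,\qquad U(\pi)=T\sum_F\ln(1+z(F))+\sum_Eb_Eh_E(\pi).$$

The function $U$ is a combination of the terms $\ln(1+z(F))$ with positive coefficients of total $T^2$. By (5.8), each term is $R^2$-Lipschitz in $z$ and varies by at most $\ln(2R)\le R^2$. Thus $U$ is $\Lambda$-Lipschitz in $z$ and varies by at most $\Lambda$. By symmetry and Step 2, $U(\pi^S)=U_0+qP(S)$ for $|S|=s$, where $U_0$ is independent of $S$.

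Let $S^*$ maximize $P$ over the $s$-subsets of $[r]$, and let $\pi$ be $\eta$-optimal. Comparing $\pi$ with $\pi^{S^*}$ gives

$$0\le A\big(\Psi^*-\Psi(\pi)\big)\le U(\pi)-U(\pi^{S^*})+q_0/16.\tag{5.12}$$

The right side is at most $2\Lambda$. We may therefore apply (5.10) with $\beta=2\Lambda/A=q_0^2/(2^{11}\Lambda^2)<\omega/4$. It shows that $S=H(\pi)$ is an $s$-subset of $[r]$ and that

$$U(\pi)\le U(\pi^S)+\Lambda\sqrt{8\beta}=U(\pi^S)+q_0/16.$$

Substituting into (5.12) gives $0\le q(P(S)-P(S^*))+q_0/8$. Since $q\ge q_0$, this proves (ii). □

**5.2 Number of E-steps.** In this subsection the algorithm may know $L,\epsilon,\tau$ and $N$, and it has unlimited computing power. It learns about the sample weights only through queries.

THEOREM 5.1. *Fix $K$, $\epsilon$ and $1\le s\le m-1$ with $D=\binom{m-1}s\ge12$. There are $\tau,\eta>0$ and a family of Gaussian instances with real sample weights, with $N,1/\eta\le m^{O(s)}$, whose optimal solutions have $\epsilon$-supports of size $s$, such that the following holds. If a randomized algorithm makes at most $Q$ queries and returns an $\eta$-optimal point with probability at least $2/3$ on each instance, then*

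$$Q\ge\frac{D}{32\,(m+1)\ln(24D)}.$$

*For $s=\lfloor(m-1)/2\rfloor$, this is $\Omega(2^m/m^{5/2})$.*

*Proof.* Use Lemma 5.1 with $d=s$, so that $P(S)=b_S$ and $b\in[-1,1]^D$. By part (i), each query reveals at most $r+2=m+1$ affine functions of $b$: the value, the first $r$ partial derivatives, and the common value of the remaining ones. These formulas are defined for every $b\in\mathbb R^D$. We can therefore simulate the algorithm on any $b$, stopping it if it exceeds $Q$ queries.

We now use the information argument of Arias-Castro, Candès and Davenport for adaptive sensing [1]. Let $t^2=32\ln(24D)$. Draw $S^*$ uniformly from the $s$-subsets of $[r]$, and independently draw $\xi\sim\mathcal N(0,I_D)$. Put $y=\xi+te_{S^*}$ and $b=y/(2t)$.

With probability at least $1-2De^{-t^2/32}=11/12$, we have $\|\xi\|_\infty\le t/4$. In that event $b_{S^*}\in[3/8,5/8]$, and all other entries lie in $[-1/8,1/8]$. Lemma 5.1(ii) then forces every $\eta$-optimal point to have $\epsilon$-support $S^*$. The algorithm thus identifies $S^*$ with probability at least $\frac23\cdot\frac{11}{12}>\frac7{12}$.

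Fix its random choices so that this bound still holds. It takes at most $M=(m+1)Q$ adaptive linear measurements of $y$. If $M>D$, the theorem is immediate. Otherwise, by orthogonalizing and padding, we may assume that there are exactly $M$ measurements, in orthonormal directions $f_1,\dots,f_M$.

Let $\mathsf P_S$ be the law of the answers given $S^*=S$, and let $\mathsf P_0$ be their law when $y=\xi$. Given the past, the $i$-th answer has law $\mathcal N(t\langle f_i,e_S\rangle,1)$ under $\mathsf P_S$ and $\mathcal N(0,1)$ under $\mathsf P_0$. The chain rule gives

$$\sum_S\mathrm{KL}(\mathsf P_0\,\|\,\mathsf P_S)=\frac{t^2}2\,\mathbb E_0\sum_{i=1}^M\sum_S\langle f_i,e_S\rangle^2=\frac{t^2M}2.$$

By Pinsker's and Jensen's inequalities, the probability of identifying $S^*$ is at most $1/D+\sqrt{t^2M/(4D)}$. Since $D\ge12$, we obtain $t^2M\ge D$, as claimed. □

For $s\le m/2$ we have $\sum_{j\le s}\binom mj\le2(s+1)D$. Hence Theorem 4.1 is optimal for each such budget, up to the polynomial factors in Lemma 4.1 and a polynomial in $m$.

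**5.3 Running time.** We use the following theorem of Cygan et al. [4]. Under SETH, for every $\delta>0$ there is a $d$ such that Hitting Set, on $r$ elements and with sets of size at most $d$, cannot be solved in time $O(2^{(1-\delta)r})$.

THEOREM 5.2. *Assume SETH. Let $(K_m,\epsilon_m)$ be any sequence with $\min\{K_m,\lceil1/\epsilon_m\rceil-1\}=m$ that is computable in time polynomial in $m$, with $K_m$ written in unary and $\epsilon_m$ rational. For every $\delta>0$, no deterministic algorithm finds $\eta$-optimal solutions of (2.2) for these parameters in time $2^{(1-\delta)m}$ times a polynomial in the input length, $N$ and $1/\eta$. This holds even for integer sample weights and the Gaussian likelihood matrices of Lemma 5.1.*

*Proof.* Suppose that such an algorithm exists, with $\delta<1$, and fix $d$. Consider a family $\mathcal F$ of nonempty subsets of $[r]$, each of size at most $d$. It has a hitting set of size $r-s$ exactly when some $s$-subset of $[r]$ contains no member of $\mathcal F$. If $s<d$, test this directly in polynomial time.

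Otherwise, set $b_E=-1$ if the $d$-set $E$ contains a member of $\mathcal F$, and $b_E=0$ if it does not. For $|S|=s$, we have $P(S)=0$ if $S$ contains no member of $\mathcal F$, and $P(S)\le-1$ otherwise.

Apply Lemma 5.1 with $m=r+1$. The input length, $N$ and $1/\eta$ are polynomial in $r$. The $\epsilon$-support of an $\eta$-optimal point maximizes the integer-valued function $P$, so it decides the Hitting Set instance. The total time is $O(2^{(1-\delta/2)r})$ for every fixed $d$, contradicting [4]. □

The theorem covers $K=m$ with an exponentially small threshold, as well as $\epsilon=1/(m+1)$ with $K$ any fixed power of $m$. The mixture-fitting experiments of [13] use $\epsilon=10^{-4}$ and $K\le30$, so they lie in the regime $m=K$. In that regime, exhaustive search already has the optimal worst-case exponent.

## 6 Conclusions

For fixed components, extending the exact weight update of Phan and Idé to the penalized likelihood costs $2^{\min(K,1/\epsilon)}$ steps. This is tight up to polynomial factors for queries at high accuracy, and its exponent is optimal for running time under SETH. The threshold, introduced to avoid the singularity of the logarithm at zero, thus also limits the combinatorial difficulty of the problem.

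Our lower bounds use small error tolerances and Gaussians in dimension $K$. They leave open the cost of constant-error approximation and of Gaussian mixtures in fixed dimension. Theorem 3.1 is exact for each support size, but it places the largest possible total number of minimal $\epsilon$-supports only between $\binom m{\lfloor m/2\rfloor}$ and $2^m$.
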